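# One Learning Group Can Beat Exponentially Many: Tight Bounds for Learning Within an Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning-within-an-instance (LWI) mechanism of Balcan, Prasad, and Sandholm trains an auction on $N$ random groups of bidders and runs it on a held-out group. Its guarantee loses twice the *partition discrepancy* and requires $N$ to grow with the pseudodimension of the auction class. We determine how the guarantee depends on $N$ at the sampling rates $p=1/3$, $q=1/2$.

With one group, the expected revenue loss is at most the expected partition discrepancy, for every auction class. No rule for selecting an auction from the non-participants' bids achieves a smaller constant.

More groups can destroy almost all revenue. We construct a market with $m$ items and welfare $m$, and a class of bundle-boosted auctions containing VCG, on which one group earns $(1-o(1))m$ in expectation while every $2\le N\le 2^{m^{0.99}}$ earns at most $5$.

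For every $N\ge2$, in the worst case over classes of bundling-boosted auctions, the expected loss is $\Theta(\log(2+m/\log N))$ times the expected partition discrepancy. This holds up to an additive constant in the coefficient and an additive $1/m$ fraction of welfare. Finally, at fixed accuracy and confidence, $2^{O(m)}$ groups restore the original guarantee for all such classes, although their pseudodimension can be $2^{\Theta(m\log m)}$.

## 1 Introduction

A seller who has $m$ indivisible items and no prior on the bidders must learn how to sell from the bids themselves. The classical truthful approach is random sampling: optimize an auction on one group of bidders and run it on another [Goldberg *et al.*, 2001; Balcan *et al.*, 2005].

A rich auction class can overfit a single group. Balcan, Prasad, and Sandholm [2021] therefore proposed to draw many overlapping learning groups and maximize average revenue over them. They compare the learned auction with the best auction in the class for the participating bidders. Their bound on the gap has two terms. The first is a sampling error, which is small once the number of groups greatly exceeds the pseudodimension. The second is twice the partition discrepancy, which measures how well a random learning group represents the participants. For their bundling-boosted auctions, the analysis calls for $2^{\Theta(m\log m)}$ groups.

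We ask how far the number of groups can be reduced. The usual sample-complexity lower bounds do not answer this question. A class that simply memorizes learning groups also memorizes the participatory group, so its partition discrepancy is large and the guarantee holds trivially. A lower bound needs a class that overfits even though its partition discrepancy is small.

We show that, in expectation, no such class exists for one group. Such classes do exist for two groups, and for every larger number up to an exponential in $m$.

### 1.1 Setup and the Mechanism

There is a set $S$ of $n$ bidders with valuations $v_i\ge0$ on bundles of the $m$ items, where $v_i(\emptyset)=0$. An allocation $\alpha$ gives disjoint nonempty bundles to distinct bidders, its *recipients*. It is *available* in $X\subseteq S$ if its recipients lie in $X$. Its welfare is $W(\alpha)$, and $W=W(S)>0$ is the maximum welfare. Its bundling $\mathsf{blg}(\alpha)$ is the partition of the items into the sold bundles and, if nonempty, the set of unsold items.

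A *bundling-boosted auction* assigns a real boost $\omega(\phi)$ to each bundling $\phi$. On a group $X$ it chooses the available allocation $\alpha^*$ with the highest score $W(\alpha)+\omega(\mathsf{blg}(\alpha))$. Ties are broken by a fixed order on bundlings and then by a fixed order on allocations. Let $F(X)$ be the highest score, and let $F_{-i}(X)$ be the highest score when $v_i$ is replaced by zero. Bidder $i$ pays $v_i(\alpha^*)-(F(X)-F_{-i}(X))$, which lies in $[0,v_i(\alpha^*)]$. Thus

$$\mathsf{Rev}(X)=W(\alpha^*)-\sum_{i\in X}\big(F(X)-F_{-i}(X)\big)\in[0,W].\tag{1}$$

The auction is *bundle-boosted* if $\omega(\phi)=\sum_{b\in\phi}\omega(b)$ for some boosts on bundles. Zero boosts give the Vickrey-Clarke-Groves (VCG) auction.

Write $X\sim_p S$ when $X$ includes each bidder independently with probability $p$. For an auction class $\mathcal M$, the mechanism of Balcan *et al.* [2021] is as follows.

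**LWI** (parameters $p,q,N$)

1. Sample the participants $S_{par}\sim_p S$.
2. Sample $S_1,\dots,S_N\sim_q S\setminus S_{par}$ independently.
3. Choose $\widehat M\in\mathcal M$ maximizing $\frac1N\sum_j\mathsf{Rev}_M(S_j)$.
4. Run $\widehat M$ on $S_{par}$.

Ties in step 3 are broken using only the learning groups. If the maximum is not attained, using an $\eta$-maximizer adds $\eta$ to our upper bounds on loss.

Let $\mathrm{OPT}(X)=\sup_{M\in\mathcal M}\mathsf{Rev}_M(X)$. The partition discrepancy of $X$ is

$$\tau(X)=\sup_{M\in\mathcal M}\Big|\mathsf{Rev}_M(X)-\mathop{\mathbf E}_{Y\sim_q S\setminus X}\mathsf{Rev}_M(Y)\Big|.$$

Corollary 1 of Balcan *et al.* [2021] shows that $O(\mathrm{Pdim}(\mathcal M)\ln(1/\delta)/\varepsilon^2)$ groups ensure, with probability $1-2\delta$,

$$\mathsf{Rev}_{\widehat M}(S_{par})\ge \mathrm{OPT}(S_{par})-\varepsilon W-2\tau(S_{par}).\tag{2}$$

Here $\mathrm{Pdim}$ is the pseudodimension of the revenue functions. We also study the expected quantities

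$$\mathrm{Loss}_N=\mathbf E\big[\mathrm{OPT}(S_{par})-\mathsf{Rev}_{\widehat M}(S_{par})\big],\qquad \bar\tau=\mathbf E\,\tau(S_{par}).$$

**Unless stated otherwise, $p=1/3$ and $q=1/2$.** These are the rates at which Balcan *et al.* [2021, Theorems 3 and 4] bound partition discrepancy. The letter $C$ denotes an absolute constant that may change between occurrences.

### 1.2 Summary of Contributions

In Section 2 we prove that $\mathrm{Loss}_1\le\bar\tau$ for every class. We also prove that the coefficient $1$ is optimal among all rules that select from the class using the non-participants' bids.

In Section 3 we give our main construction: a class with small partition discrepancy on which LWI with several groups earns almost nothing. It shows that, among $N\ge2$, the number of groups required for (2) is optimal up to a logarithmic factor as a function of pseudodimension.

In Section 4 we prove matching upper bounds. Let $\kappa(m,N)$ be the least $\kappa\ge0$ such that

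$$\mathrm{Loss}_N\le\kappa\bar\tau+W/m$$

for every set of bidders and every class of bundling-boosted auctions on $m$ items. Our results give

$$\kappa(m,1)=1-o(1),\qquad 1+\kappa(m,N)=\Theta\Big(\log\Big(2+\frac m{\ln N}\Big)\Big)\quad\text{for } N\ge2.$$

The coefficient jumps to order $\log m$ at $N=2$ and returns to a constant only at $N=2^{\Omega(m)}$. We also show that, for fixed $\varepsilon$ and $\delta$, (2) holds for all these classes with $2^{O(m)}$ groups.

### 1.3 Additional Related Research

Balcan, Sandholm, and Vitercik [2016] prove exponential lower bounds on uniform convergence for affine-maximizer auctions across instances. Dughmi, Han, and Nisan [2014] exhibit auctions that overfit their samples. Balcan, Prasad, and Sandholm [2022] learn auctions from random subsets of a known market. These works do not give lower bounds under a constraint on partition discrepancy.

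Babaioff *et al.* [2018] show that two independent samples can be worse than one for pricing a single item under a particular distribution, although two are better in the worst case. Loog, Viering, and Mey [2019] give other non-monotone learning curves. In our setting the worst-case guarantee itself deteriorates, by an unbounded factor.

Our proofs borrow several ideas.

- Symmetry between two groups is a standard tool for random-sampling auctions.
- The logarithmic revenue profile in Section 3 is inspired by Talagrand's [1993] example showing that the logarithm in an inequality of Pisier [1986] is necessary. The smoothing in Section 4 is in the spirit of Pisier's proof.
- Lemma 2 is a monotone variant of the decision-list compression bounds of Lovett, Wu, and Zhang [2020]. We prove it with the union-of-samples argument of Bollobás and Thomason [1987].
- Compression approximates each list on average, which alone does not give uniform convergence. For that step we use fingerprints, as in the container method [Kleitman and Winston, 1982; Saxton and Thomason, 2015].

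## 2 Guarantees with One Learning Group

The first result requires no bound on the complexity of the class.

**Theorem 1.** *Let $0<p\le1/2$ and $q=p/(1-p)$. For every set of bidders and every auction class with revenues in $[0,W]$, $\mathrm{Loss}_1\le\bar\tau$.*

*Proof.* Each bidder independently joins $S_{par}$ with probability $p$, joins $S_1$ with probability $p$, and otherwise joins neither. The two groups are therefore exchangeable. In particular, conditional on $S_1$, we have $S_{par}\sim_q S\setminus S_1$. Since $\widehat M$ depends only on $S_1$,

$$\mathbf E[\mathsf{Rev}_{\widehat M}(S_{par})\mid S_1]\ge\mathsf{Rev}_{\widehat M}(S_1)-\tau(S_1)=\mathrm{OPT}(S_1)-\tau(S_1).$$

Take expectations and use that $S_1$ and $S_{par}$ have the same distribution. □

All our lower bounds on loss use the following *signal market*. There are $k\ge1$ signal items, indexed by $[k]$, and $g=m-k\ge2$ main items. There are two kinds of bidders.

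- For each $j\in[k]$, one signal bidder has value $1$ for every bundle containing signal item $j$.
- Each of $12m$ main bidders has value $1$ for every bundle containing a main item.

All other values are zero. Thus all bidders are unit-demand and $W=m$.

The *pattern* of a group is the set $x\subseteq[k]$ of its signal bidders. A group is *thick* if it has at least $m$ main bidders. VCG earns exactly $g$ from a thick group. The next lemma lets us make revenue depend on the pattern in an arbitrary way.

**Lemma 1.** *For every function $c:2^{[k]}\to\{1,\dots,g\}$ and every $r\in(0,1)$, some bundle-boosted auction earns $c(x)+r|x|$ from every thick group with pattern $x$. The same auction has this property if some signal valuations are replaced by zero and those bidders are omitted from patterns.*

**Theorem 2.** *Fix $0\le\kappa<1$. For all sufficiently large $m$ there is a class of two bundle-boosted auctions with the following property. Every randomized rule that selects one of them, given the identities of the participants and all the other bids, has expected loss greater than $\kappa\bar\tau+W/m$ on some instance.*

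*Proof sketch.* One auction earns high revenue on patterns of even size, and the other on patterns of odd size. Randomly zeroing the signal valuations hides the parity. The loss and the discrepancy are then both about $g/2$. Full proofs of both results are in Appendix A. □

## 3 Failure with Several Learning Groups

Two learning groups reveal something that one does not. The difference of their indicator vectors has entries summing to nearly zero. It has a large inner product, in absolute value, with each learning group, and it is exactly orthogonal to the participatory group. We build auctions whose revenue is logarithmic in such inner products.

**Theorem 3.** *Let $L,N_0\ge2$ be integers and let $0<\delta<1$. Set*

$$k=\lceil288\cdot4^L\ln(2N_0/\delta)\rceil,$$

*and let $m\ge Lk$. There is a finite class $\mathcal M$ of bundle-boosted auctions, containing VCG and with $\mathrm{Pdim}(\mathcal M)\le kN_0+1$, such that the following hold in the signal market.*

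*(a) $\bar\tau\le6W/L$, and $\tau(S_{par})\le6W/L$ with probability at least $1-\delta$.*

*(b) For each $2\le N\le N_0$, with probability at least $1-3\delta$, the empirical maximizer $\widehat M$ is unique and*

$$\mathsf{Rev}_{\widehat M}(S_{par})\le2,\qquad \mathsf{Rev}_{\mathrm{VCG}}(S_{par})\ge(1-1/L)W.$$

*Proof sketch.* For a family $\mathcal B$ of patterns of nearly equal size, define the imbalance of a pattern $x$ as

$$D_{\mathcal B}(x)=\max_{B\in\mathcal B}|x\cap B|-\min_{B\in\mathcal B}|x\cap B|.$$

Passing from $x$ to a random half of its complement halves the imbalance, up to noise. A truncated logarithm of the imbalance therefore moves by only $O(1)$ of its $L$ levels, whatever $x$ and $\mathcal B$ are. This gives (a).

Small bonuses make LWI choose the family consisting of exactly the learning patterns. Each learning pattern has large imbalance for this family, while the participants' pattern has imbalance zero. This gives (b). The full proof is in Appendix B. □

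**Example 1** (One group versus many). For large $m$, take $N_0=\lfloor2^{m^{0.99}}\rfloor$, $\delta=1/m$, and $L=\lfloor(\log_2m)/400\rfloor$. By Theorem 1, LWI with one group earns $(1-O(1/\log m))m$ in expectation. On the same market and class, LWI with any $2\le N\le N_0$ earns at most $2+3\delta m=5$ in expectation.

Taking $L$ constant instead shows that enlarging the coefficient in (2) does not remove the need for many groups.

**Corollary 1.** *For every $\kappa\ge0$ there is $c_\kappa>0$ such that the inequality*

$$\mathsf{Rev}_{\widehat M}(S_{par})\ge\mathrm{OPT}(S_{par})-W/2-\kappa\tau(S_{par})$$

*fails with probability at least $0.96$ on some instance in each of the following cases:*

*(a) for some class of pseudodimension at most $d$, whenever $d\ge2$ and $2\le N\le c_\kappa d/\ln d$;*

*(b) for some class of bundle-boosted auctions on $m$ items, whenever $2\le N\le2^{c_\kappa m}$.*

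*Proof.* Apply Theorem 3 with $N_0=N$, $\delta=1/100$, and $L=\lceil4+24\kappa\rceil$. Then $Lk=O_\kappa(\ln N)$ and $\mathrm{Pdim}(\mathcal M)=O_\kappa(N\ln N)$. With probability at least $1-4\delta$, the right side of the inequality is at least $m/4>2$ and the left side is at most $2$. □

## 4 Matching Guarantees for Bundling-Boosted Auctions

We now show that Theorem 3 is as bad as the tradeoff can be. The argument exploits two facts: a payment is determined by at most $2m$ of the bidders present, and bidders join a group independently. Full proofs are in Appendix C.

### 4.1 Singly Exponentially Many Groups Suffice

A *list of width $w$* on a ground set $P$ is a finite sequence of pairs $(T_j,z_j)$ with $T_j\subseteq P$, $|T_j|\le w$, and $z_j\in[0,1]$. Its value on $X\subseteq P$ is $z_j$ for the first $j$ with $T_j\subseteq X$, and zero if there is no such $j$. This is a monotone decision list.

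**Lemma 2.** *In a list of width $w$, let $\pi_j$ be the probability that entry $j$ is the first whose set is contained in $X\sim_{1/2}P$. Then $\sum_j\sqrt{\pi_j}\le(1+\sqrt2)^w$.*

**Lemma 3.** *Let $|P|\le n$ and let $X,X_1,\dots,X_N\sim_{1/2}P$ be independent. With the supremum taken over all lists of width $w$,*

$$\mathbf E\sup_f\Big|\frac1N\sum_jf(X_j)-\mathbf Ef(X)\Big|\le C\Big(\frac{6^w\ln(n+2)}N\Big)^{1/4}.$$

**Theorem 4.** *Let $\mathcal M$ be any class of bundling-boosted auctions, including the full class, and let $\varepsilon,\delta\in(0,1)$. Suppose*

$$N\ge C\big(36^m m^5\varepsilon^{-4}\ln(2/\varepsilon)+\varepsilon^{-2}\ln(1/\delta)\big).$$

*Then, for every $S_{par}$, (2) holds with probability at least $1-\delta$ over the learning groups.*

*Proof sketch.* Normalized revenue is a sum of $m$ lists of width $2m$. Apart from a rare event, only the top few bidders for each bundle matter. Lemma 3 then gives uniform convergence. □

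**Remark.** A better pseudodimension bound could not yield Theorem 4. For each bundling $\phi$ other than the grand bundling, form an instance with two bidders for each $b\in\phi$, who value exactly the bundle $b$ at $1$ and all other bundles at $0$. Choose all boosts from $\{0,-m-1\}$, with boost $0$ on the grand bundling. The revenue on instance $\phi$ is at least $|\phi|$ if and only if $\omega(\phi)=0$. These instances are therefore shattered, and there are $2^{\Theta(m\log m)}$ of them.

### 4.2 The Full Tradeoff

**Theorem 5.** *For every class of bundling-boosted auctions, every set of bidders, and every $N\ge2$,*

$$\mathrm{Loss}_N\le C\,\bar\tau\log\Big(2+\frac m{\ln N}\Big)+\frac Wm.$$

*For an arbitrary auction class with revenues in $[0,W]$, the same bound holds with $n$ in place of $m$.*

*Proof sketch.* Smooth each revenue function by replacing a group with a random half of its complement, $t$ times in succession. Each step costs $\bar\tau$. After $t$ steps, a list of width $2m$ is close to an average of lists of width about $m/2^t$. By Lemma 3, $N$ groups suffice for lists whose width is a small multiple of $\ln N$. Hence $t\approx\log(m/\ln N)$ suffices. □

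**Corollary 2.** *We have $\kappa(m,1)\le1$, and $\kappa(m,1)\to1$ as $m\to\infty$. Uniformly over $m\ge1$ and $N\ge2$,*

$$1+\kappa(m,N)=\Theta\big(\log(2+m/\ln N)\big).$$

*Proof.* Theorems 1 and 2 give the claims for $N=1$, and Theorem 5 gives the upper bound for $N\ge2$. The lower bound is trivial when $m/\ln N$ is bounded by a constant. Otherwise apply Theorem 3 with $N_0=N$, $\delta=1/100$, and the largest admissible $L$, which is $\Theta(\log(m/\ln N))$. Then

$$\mathrm{Loss}_N\ge0.97(m/2-2)\ge m/4+1,$$

while $\bar\tau\le6m/L$. Hence $\kappa(m,N)\ge L/24$. □

The signal market has at most $13m$ bidders, so the bound for arbitrary classes in Theorem 5 is tight in the same sense.

## 5 Conclusions and Future Research

Measured against expected partition discrepancy, one learning group is worst-case optimal. A second group breaks the symmetry between learning and participation, and exponentially many groups are needed to recover a constant coefficient.

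Our lower bounds use specially constructed subclasses of bundle-boosted auctions. They limit the general guarantees for LWI, but they do not determine the coefficient for the full class. Theorem 1 bounds expected loss, whereas (2) holds with high probability for each participatory group. It would be interesting to find the best high-probability guarantee with few groups, and to determine the tradeoff when learning groups and the participatory group have different expected sizes.

## References

[Babaioff *et al.*, 2018] M. Babaioff, Y. Gonczarowski, Y. Mansour, and S. Moran. Are two (samples) really better than one? In *EC*, 2018.

[Balcan *et al.*, 2005] M.-F. Balcan, A. Blum, J. Hartline, and Y. Mansour. Mechanism design via machine learning. In *FOCS*, 2005.

[Balcan *et al.*, 2016] M.-F. Balcan, T. Sandholm, and E. Vitercik. Sample complexity of automated mechanism design. In *NIPS*, 2016.

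[Balcan *et al.*, 2021] M.-F. Balcan, S. Prasad, and T. Sandholm. Learning within an instance for designing high-revenue combinatorial auctions. In *IJCAI*, 2021.

[Balcan *et al.*, 2022] M.-F. Balcan, S. Prasad, and T. Sandholm. Maximizing revenue under market shrinkage and market uncertainty. In *NeurIPS*, 2022.

[Bollobás and Thomason, 1987] B. Bollobás and A. Thomason. Threshold functions. *Combinatorica*, 1987.

[Dughmi *et al.*, 2014] S. Dughmi, L. Han, and N. Nisan. Sampling and representation complexity of revenue maximization. In *WINE*, 2014.

[Goldberg *et al.*, 2001] A. Goldberg, J. Hartline, and A. Wright. Competitive auctions and digital goods. In *SODA*, 2001.

[Kleitman and Winston, 1982] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.

[Loog *et al.*, 2019] M. Loog, T. Viering, and A. Mey. Minimizers of the empirical risk and risk monotonicity. In *NeurIPS*, 2019.

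[Lovett *et al.*, 2020] S. Lovett, K. Wu, and J. Zhang. Decision list compression by mild random restrictions. In *STOC*, 2020.

[Pisier, 1986] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

[Saxton and Thomason, 2015] D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 2015.

[Talagrand, 1993] M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis*, 1993.

## A Omitted Proofs from Section 2

*Proof of Lemma 1.* Call one main item the *anchor*. For each $y\subseteq[k]$, let the bundle $b_y$ consist of the signal items outside $y$ and of $g-c(y)+1$ main items, including the anchor. Set

$$\omega(b_y)=m+1-c(y)-r|y|,$$

and give all other bundles boost zero. The bundles $b_y$ are distinct and share the anchor, so a bundling contains at most one of them.

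Fix a thick group with pattern $x$, and consider allocations whose bundling contains $b_y$. The bundle $b_y$ contributes at most $1$ to welfare. The other main items contribute at most $c(y)-1$, and the other signal items contribute at most $|x\cap y|$. All three bounds are attained by giving $b_y$ to a main bidder and selling the other valued items singly. The best score of such an allocation is therefore

$$m+1+|x\cap y|-r|y|.$$

This is uniquely maximized at $y=x$. Bundlings containing no $b_y$ score at most $m$. Hence $F=m+1+(1-r)|x|$, and the chosen allocation has welfare $c(x)+|x|$.

Zeroing a main bidder leaves at least $g$ others, so it does not change $F$. A zeroed signal bidder acts in the calculation above as though absent, so zeroing a member of $x$ lowers $F$ by $1-r$. By (1), the revenue is $c(x)+r|x|$. The observation about zeroed bidders also proves the last claim of the lemma. □

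We record how to account for groups that are not thick. Call $c(x)+r|x|$ the *ideal revenue* of the auction in Lemma 1, and call $g$ the ideal revenue of VCG. Let $\tau^{\mathrm{id}}$ be the partition discrepancy computed from ideal revenues.

By Hoeffding's inequality, $X\sim_{1/3}S$ fails to be thick with probability at most $e^{-m}$. Define

$$\xi=m\Big(\mathbf 1[S_{par}\text{ is not thick}]+\Pr[S_1\text{ is not thick}\mid S_{par}]\Big).$$

Ideal and actual revenues both lie in $[0,m]$, so

$$\tau(S_{par})\le\tau^{\mathrm{id}}(S_{par})+\xi,\qquad \mathbf E\xi\le2me^{-m}.\tag{3}$$

*Proof of Theorem 2.* Let $k=\lfloor m/2\rfloor$ and $r=1/(2k)$. For $a\in\{0,1\}$, apply Lemma 1 with $c_a(x)=g$ if $|x|\equiv a\pmod2$, and $c_a(x)=1$ otherwise. Draw an instance by zeroing each signal valuation independently with probability $1/2$.

With probability $1-(2/3)^k$, some signal bidder participates. In that case, given everything the rule sees, the size of the participants' pattern has uniform parity. A wrong choice on a thick group costs $g-1$. The expected loss, averaged over instances, is thus at least $(g-1)/2-o(1)$.

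With probability $1-(2/3)^k$, some nonzero signal bidder does not participate. In that case, given the instance and $S_{par}$, the size of a learning pattern has uniform parity. Hence $\tau^{\mathrm{id}}\le(g-1)/2+rk=g/2$. By (3), the average of $\bar\tau$ over instances is at most $g/2+o(1)$.

Since $W/m\le1$ and $g\to\infty$, the average loss exceeds the average of $\kappa\bar\tau+W/m$ for large $m$. Some instance therefore has the claimed property. □

## B Omitted Proofs from Section 3

*Proof of Theorem 3.* Put $s=\sqrt{2k\ln(2N_0/\delta)}$. The choice of $k$ gives $2^Ls\le k/12$.

**The class.** Call a family $\mathcal B\subseteq2^{[k]}$ *balanced* if $1\le|\mathcal B|\le N_0$ and the sizes of its members differ by at most $s$. Let $h(u)=\min\{L,\log_2(1+u/s)\}$. For a balanced family, with $D_{\mathcal B}$ as in Section 3, define

$$\ell_{\mathcal B}(x)=h(D_{\mathcal B}(x))+\mathbf 1[x\in\mathcal B],$$

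$$c_{\mathcal B}(x)=1+\Big\lfloor\frac{(g-1)\,\ell_{\mathcal B}(x)}{L+1}\Big\rfloor,\qquad r_{\mathcal B}=\frac1{kN_0|\mathcal B|}.$$

Let $M_{\mathcal B}$ be the auction that Lemma 1 provides for $c_{\mathcal B}$ and $r_{\mathcal B}$. The class $\mathcal M$ consists of these auctions and VCG. There are at most $2^{kN_0}$ balanced families, so $\mathrm{Pdim}(\mathcal M)\le\log_2|\mathcal M|\le kN_0+1$.

**Part (a).** Fix any balanced $\mathcal B$ and any pattern $x$. Let $y\sim_{1/2}[k]\setminus x$. For each $B\in\mathcal B$,

$$\mathbf E|y\cap B|=\tfrac12\big(|B|-|x\cap B|\big).$$

Let $Z$ be the largest absolute deviation of $|y\cap B|$ from its mean over $B\in\mathcal B$. Each of these variables is a sum of at most $k$ independent bits. Hoeffding's maximal inequality gives

$$\mathbf EZ\le\sqrt{(k/2)\ln(2N_0)}\le s/2.$$

Since $\mathcal B$ is balanced, the range of the means is within $s/2$ of $D_{\mathcal B}(x)/2$. Thus

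$$\mathbf E\big|D_{\mathcal B}(y)-D_{\mathcal B}(x)/2\big|\le s/2+2\,\mathbf EZ\le3s/2.$$

The function $h$ is $1/(s\ln2)$-Lipschitz and satisfies $|h(u)-h(u/2)|\le1$. The indicator in $\ell_{\mathcal B}$ changes by at most $1$. Therefore

$$\mathbf E|\ell_{\mathcal B}(y)-\ell_{\mathcal B}(x)|\le\frac3{2\ln2}+2<5.$$

Rounding and the term $r_{\mathcal B}|x|$ each add at most $1$ to the difference in ideal revenues. The ideal revenue of VCG is constant. Hence $\tau^{\mathrm{id}}\le5m/L+2$ for every participatory group.

In (3) we have $\mathbf E\xi\le2me^{-m}\le\delta$, so $\xi\le1$ with probability at least $1-\delta$. Since $m/L\ge k\ge3$, both claims in (a) follow.

**Part (b).** Let $x$ be the pattern of $S_{par}$ and let $x_1,\dots,x_N$ be the learning patterns. Set $x_{N+1}=x_1$. By Hoeffding's inequality and union bounds, each of the following events fails with probability at most $\delta$.

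1. All $N+1$ groups are thick. The failure probability is at most $(N_0+1)e^{-m}$.
2. Every $|x_j|$ is within $s/2$ of $(k-|x|)/2$. Given $x$, the failure probability is at most $2N_0e^{-s^2/(2k)}$.
3. Every $|x_j\setminus x_{j+1}|$ is at least $k/12$. Since $N\ge2$, each of these variables has distribution $\mathrm{Bin}(k,1/6)$. The failure probability is at most $N_0e^{-k/72}$.

Assume all three events hold. Then $\mathcal B^*=\{x_1,\dots,x_N\}$ is balanced, and

$$D_{\mathcal B^*}(x_j)\ge|x_j|-|x_j\cap x_{j+1}|\ge k/12\ge2^Ls.$$

Hence $c_{\mathcal B^*}(x_j)=g$ for every $j$. Write $a=\frac1N\sum_j|x_j|>0$. The empirical revenue of $M_{\mathcal B^*}$ is $g+r_{\mathcal B^*}a>g$. Every other auction in the class does strictly worse:

- VCG earns $g$.
- If $\mathcal B\supsetneq\mathcal B^*$, then $M_{\mathcal B}$ earns at most $g+r_{\mathcal B}a$, and $r_{\mathcal B}<r_{\mathcal B^*}$.
- If $\mathcal B$ omits some $x_j$, then $c_{\mathcal B}(x_j)\le g-1$. So $M_{\mathcal B}$ earns at most $g-1/N+r_{\mathcal B}k\le g$.

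Thus $\widehat M=M_{\mathcal B^*}$. The pattern $x$ is disjoint from every $x_j$, and every $x_j$ is nonempty. Hence $D_{\mathcal B^*}(x)=0$ and $x\notin\mathcal B^*$. The revenue from $S_{par}$ is $1+r_{\mathcal B^*}|x|\le2$, while VCG earns $g=m-k\ge(1-1/L)m$. □

## C Omitted Results and Proofs from Section 4

*Proof of Lemma 2.* Let $d_j(u)$ be the probability, for $X\sim_uP$, that $X\cup T_j$ contains none of $T_1,\dots,T_{j-1}$. At sampling rate $u$, entry $j$ is first with probability $u^{|T_j|}d_j(u)$. These probabilities sum to at most $1$.

Take $u=1-1/\sqrt2$. The union of two independent samples at rate $u$ is a sample at rate $1/2$. If the union satisfies the event defining $d_j$, then so do both samples. Thus $d_j(1/2)\le d_j(u)^2$. Since $1/(\sqrt2\,u)=1+\sqrt2$,

$$\sum_j\sqrt{\pi_j}\le\sum_j2^{-|T_j|/2}d_j(u)\le(1+\sqrt2)^w\sum_ju^{|T_j|}d_j(u)\le(1+\sqrt2)^w.\qquad\square$$

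*Proof of Lemma 3.* Lists of width zero are constant, so assume $w\ge1$. Put $\lambda=w\ln(n+2)/N$. The claim is trivial if $\lambda>1$, so assume $\lambda\le1$ and set $\theta=\sqrt\lambda\,(1+\sqrt2)^{-w}$.

**Fingerprints.** Scan the entries of a list $f$ in order. Keep an entry with set $T$ if

$$\Pr[T\subseteq X\text{ and }X\text{ contains no previously kept set}]\ge\theta.$$

These events are disjoint for the kept entries. So the kept sets form a sequence $H_1,\dots,H_\nu$ with $\nu\le1/\theta$, which we call the fingerprint of $f$.

For $1\le a\le\nu+1$, let $\mathcal D_a$ be the event that $X$ contains none of $H_1,\dots,H_{a-1}$. Let $\mathcal L_a$ consist of *all* sets $T\subseteq P$ of size at most $w$ such that

$$\Pr[T\subseteq X\text{ and }X\in\mathcal D_a]<\theta.$$

Let $\mathcal U$ be the event that, for some $a$, $X$ lies in $\mathcal D_a$ and contains a member of $\mathcal L_a$. All of these objects depend only on the fingerprint.

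**The event $\mathcal U$ is rare.** Consider the list whose sets are, in order,

$$\mathcal L_1,\ H_1,\ \mathcal L_2,\ H_2,\ \dots,\ H_\nu,\ \mathcal L_{\nu+1},$$

with each block $\mathcal L_a$ ordered arbitrarily. If $X\in\mathcal U$, the first entry contained in $X$ belongs to one of the blocks. Each entry in a block is first with probability less than $\theta$. Lemma 2 gives

$$\Pr[\mathcal U]\le\sqrt\theta\,(1+\sqrt2)^w.$$

**Outside $\mathcal U$, the kept entries determine $f$.** Suppose the first entry of $f$ contained in $X$ was discarded after $a-1$ entries had been kept. Then its set lies in $\mathcal L_a$ and $X\in\mathcal D_a$, so $X\in\mathcal U$. Consequently, outside $\mathcal U$ the list $f$ agrees with

$$f'=\sum_{a=1}^{\nu}z_a\mathbf 1_{\mathcal D_a\setminus\mathcal D_{a+1}},$$

where $z_a$ is the value of the $a$th kept entry.

**Counting.** Let $\Delta$ denote empirical mean minus expectation. Since $|f-f'|\le\mathbf 1_{\mathcal U}$,

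$$|\Delta f|\le|\Delta f'|+|\Delta\mathbf 1_{\mathcal U}|+2\Pr[\mathcal U].$$

By convexity, $|\Delta f'|$ is largest when every $z_a\in\{0,1\}$, in which case $f'$ is the indicator of an event. There are at most $(n+2)^{w/\theta}$ fingerprints. Each contributes at most $2^{1/\theta}+1$ events, counting $\mathcal U$. Hoeffding's maximal inequality over all these events gives

$$\mathbf E\sup_f|\Delta f|\le C\sqrt{\lambda/\theta}+2\sqrt\theta\,(1+\sqrt2)^w\le C\big(\lambda(1+\sqrt2)^{2w}\big)^{1/4}.$$

Finally, $w(1+\sqrt2)^{2w}=O(6^w)$, because $(1+\sqrt2)^2<6$. □

The next lemma connects lists to auctions.

**Lemma 4.** *Let $P\subseteq S$.*

*(a) For every bundling-boosted auction $M$, the function $\mathsf{Rev}_M/W$ on subsets of $P$ is a sum of $m$ lists of width $2m$.*

*(b) For every $\gamma\in(0,1)$ there is a set $P^\circ\subseteq P$ of size $O(2^m(m+\ln(1/\gamma)))$ with the following property. If $X\sim_uP$ with $u\ge1/3$, then with probability at least $1-\gamma$ all bundling-boosted auctions satisfy $\mathsf{Rev}_M(X)=\mathsf{Rev}_M(X\cap P^\circ)$.*

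*Proof.* (a) Order the allocations by decreasing score, using the auction's tie-breaking rule. The auction chooses the first available one. For each $a\le m$ we build a list for the payment of the $a$th recipient, where recipients are numbered by a fixed order on bidders.

Go through the allocations $\alpha$ in order. If $\alpha$ has fewer than $a$ recipients, add its recipient set with value zero. Otherwise let $i$ be its $a$th recipient. Go through all allocations $\alpha'$ in decreasing order of score with $v_i$ zeroed. For each, add the union of the recipient sets of $\alpha$ and $\alpha'$. The value of this entry is the payment of $i$ obtained by using these two scores as $F$ and $F_{-i}$, divided by $W$ and clipped to $[0,1]$.

For any $X$, the first entry contained in $X$ has $\alpha=\alpha^*$. If $\alpha^*$ has an $a$th recipient $i$, then the allocation $\alpha'$ of that entry attains $F_{-i}(X)$. So the list returns the correct normalized payment.

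(b) Let $Q=\lceil C(m+\ln(1/\gamma))\rceil$. If $|P|\le Q$, take $P^\circ=P$. Otherwise let $P^\circ$ be the union, over nonempty bundles, of the $Q$ highest bidders in $P$ for the bundle. By a Chernoff bound and a union bound, with probability at least $1-\gamma$ the group $X$ contains at least $m+1$ of these $Q$ bidders for every bundle.

On this event, fix a bidder $i$ and an allocation available in $X$. Any recipient outside $P^\circ$ can be replaced by a non-recipient in $X\cap P^\circ$, other than $i$, who values the bundle at least as highly. This preserves the bundling.

Hence the best welfare for each bundling is the same in $X$ and in $X\cap P^\circ$, with or without $v_i$ zeroed. So the chosen bundling, its welfare, $F$, and each $F_{-i}$ are the same in the two groups. Moreover, $F_{-i}=F$ for $i\notin P^\circ$. The claim follows from (1). □

*Proof of Theorem 4.* Fix $S_{par}$. Apply Lemma 4 with $P=S\setminus S_{par}$ and $\gamma=\varepsilon/16$, so that $\ln(|P^\circ|+2)=O(m\ln(2/\varepsilon))$. Let

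$$G=\frac1W\sup_M\Big|\frac1N\sum_j\mathsf{Rev}_M(S_j)-\mathop{\mathbf E}_{Y\sim_{1/2}P}\mathsf{Rev}_M(Y)\Big|.$$

Lemmas 3 and 4 give

$$\mathbf EG\le2\gamma+Cm\Big(\frac{36^m\,m\ln(2/\varepsilon)}N\Big)^{1/4}\le\varepsilon/4.$$

Changing one group changes $G$ by at most $1/N$. By McDiarmid's inequality, $G\le\varepsilon/2$ with probability at least $1-\delta$. On that event, the empirical revenue of every auction is within $\varepsilon W/2+\tau(S_{par})$ of its revenue on $S_{par}$. This implies (2). □

For the full tradeoff, define the operator

$$(Kf)(X)=\mathop{\mathbf E}_{Y\sim_{1/2}S\setminus X}f(Y).$$

It is the transition operator of a Markov chain in which bidders move independently. Each bidder is present with stationary probability $1/3$, and the second eigenvalue of her two-state chain is $-1/2$.

**Lemma 5.** *Let $t\ge2$ be even, let $\rho=2^{-t}$, and let $w_0,w\ge0$ be integers. Put $\beta=\Pr[\mathrm{Bin}(w_0,3\rho)>w]$. With the supremum taken over lists of width $w_0$ on $n$ bidders,*

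$$\mathbf E\sup_f\Big|\frac1N\sum_jK^tf(S_j)-K^{t+1}f(S_{par})\Big|\le2\beta+\varepsilon_w,$$

*where $\varepsilon_0=0$ and $\varepsilon_w=C(6^w\ln(n+2)/N)^{1/4}$ for $w\ge1$.*

*Proof.* Fix $X$. Draw $J\sim_\rho S$ and $Z\sim_{1/3}S$ independently, and set

$$Y=(X\cap J)\cup(Z\setminus J).$$

Bidders belong to $Y$ independently, bidder $i$ with probability $\frac13+\rho(\mathbf 1[i\in X]-\frac13)$. Since $t$ is even, this is the $t$-step distribution of the chain. Hence $K^tf(X)=\mathbf Ef(Y)$.

Form a list $f_{J,Z}$ by deleting every entry of $f$ whose set $T$ satisfies $T\setminus J\not\subseteq Z$ or $|T\cap J|>w$, and replacing each remaining $T$ by $T\cap J$. This list has width $w$ and does not depend on $X$. We have $f_{J,Z}(X)=f(Y)$ unless the first set $T$ of $f$ contained in $Y$ satisfies $|T\cap J|>w$.

Condition on $Y$, which determines this first set. The events $i\in J$ remain independent. For $i\in Y$, each has probability at most

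$$\frac{\rho}{\rho+(1-\rho)/3}\le3\rho.$$

Hence $|K^tf(X)-\mathbf E_{J,Z}f_{J,Z}(X)|\le\beta$ for every $f$ and every $X$.

The supremum in the lemma is therefore at most

$$2\beta+\sup_{f'}\Big|\frac1N\sum_jf'(S_j)-Kf'(S_{par})\Big|,$$

where $f'$ ranges over lists of width $w$. The last term vanishes if $w=0$. Otherwise condition on $S_{par}$ and apply Lemma 3. □

*Proof of Theorem 5.* Write $R(X)=(\mathsf{Rev}_M(X))_{M\in\mathcal M}$, and let $\|\cdot\|$ be the supremum norm. Then $\tau(X)=\|R(X)-KR(X)\|$. For $X\sim_{1/3}S$, telescoping and stationarity give

$$\mathbf E\|R(X)-K^tR(X)\|\le\sum_{a=0}^{t-1}\mathbf E\,(K^a\tau)(X)=t\bar\tau.$$

Each of $S_{par},S_1,\dots,S_N$ has this stationary distribution. Since $\widehat M$ maximizes empirical revenue,

$$\begin{aligned}\mathrm{Loss}_N&\le2\,\mathbf E\Big\|\frac1N\sum_jR(S_j)-R(S_{par})\Big\|\\&\le(4t+2)\bar\tau+2\,\mathbf E\Big\|\frac1N\sum_jK^tR(S_j)-K^{t+1}R(S_{par})\Big\|.\end{aligned}$$

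Apply Lemma 4(b) with $P=S$ and $\gamma=1/(8m)$, and call the resulting set $S^\circ$. By stationarity, replacing $R(X)$ with $R(X\cap S^\circ)$ in the last term costs at most $4\gamma W=W/(2m)$. Bidders move independently, so we may now take $S^\circ$ as the ground set. It satisfies $\ln(|S^\circ|+2)=O(m)$.

Lemma 4(a), together with Lemma 5 for $w_0=2m$, gives

$$\mathrm{Loss}_N\le(4t+2)\bar\tau+\frac W{2m}+2mW(2\beta+\varepsilon_w).$$

It remains to make $2\beta+\varepsilon_w\le1/(4m^2)$ with $t=O(\log(2+m/\ln N))$. Let $c_0$ be a sufficiently large absolute constant.

*Case 1: $N\le(2m)^{c_0}$.* Take $w=0$ and the least even $t$ with $\rho\le1/(48m^3)$. Then $2\beta\le12m\rho\le1/(4m^2)$. Also $t=O(\log 2m)$, which is $O(\log(2+m/\ln N))$ in this range of $N$.

*Case 2: $N>(2m)^{c_0}$.* Take $w=\lfloor\log_6\sqrt N\rfloor$ and the least even $t\ge2$ with $\rho\le(w+1)/(36em)$. Then $t=O(\log(2+m/\ln N))$, and

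$$\beta\le\Big(\frac{6em\rho}{w+1}\Big)^{w+1}\le6^{-(w+1)}\le N^{-1/2},\qquad\varepsilon_w\le C\Big(\frac m{\sqrt N}\Big)^{1/4}.$$

For $c_0$ large enough, $2\beta+\varepsilon_w\le1/(4m^2)$. This proves the first claim.

For an arbitrary class, $\mathsf{Rev}_M/W$ is itself a list of width $n$: enumerate all subsets of $S$ in decreasing order of size, each with its normalized revenue. The same argument then applies with $n$ in place of $m$, and Lemma 4 is not needed. □
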